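# Uniform Separation Capacity of Feature Extractors and Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation capacity studied by Häberle and Bölcskei is the largest size at which half of the dichotomies of *almost every* dataset are linearly separable after feature extraction. We determine how much of it survives when *every* dataset must be handled. First, we show that for $m$ continuous features on $\mathbb R^d$, with $m\ge Cd^4$, the best possible value lies between $2m-4d-1$ and $2m-4d+12$. Cover's value $2m$ thus drops only by an additive term, whereas arguments based on general position lose a factor of order $d$. Second, we find a phase transition: when $d$ is a power of two, the capacity per feature jumps from $o(1)$ to $2-o(1)$ at $m\sim d\log_2d$. Third, we construct scattering networks that are optimal up to an additive constant, and we show that the worst-case capacity of a scattering network is governed by its number of nodes.

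## 1 Introduction

Cover's function-counting theorem [1] shows that a linear classifier acting on $m$ features separates half of the dichotomies of $2m$ points, provided the feature vectors are in general position. Häberle and Bölcskei [2] developed this into a formula for the separation capacity of an arbitrary measurable feature extractor and applied it to scattering networks [3, 4]. They regard high capacity as a sign of robustness to the structure of the data, since their definition covers Lebesgue-almost every dataset. Structured datasets, however, tend to lie in null sets. Their subsequent papers [5, 6] therefore consider almost every dataset on a prescribed low-dimensional set.

The strongest guarantee of this kind would allow no exceptions at all. The classical route to such a guarantee uses *$k$-regular maps*, that is, continuous maps $\mathbb R^d\to\mathbb R^m$ sending any $k$ distinct points to linearly independent vectors. Such a map separates half of the dichotomies of every $2k$-point set. But $m$-regular maps do not exist for $d,m\ge2$ [7], and a $2k$-regular map needs $m\ge(d+1)k$ [8]; see [9, 10] for sharper bounds and [11] for constructions. This route can therefore certify only $O(m/d)$ points. We know of no better previous guarantee valid for all datasets.

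In this paper, we show that the factor $d$ can be avoided, and we identify the loss that remains.

**Contributions.** We call the capacity for all datasets the *uniform separation capacity*.

1. For $m\ge Cd^4$, we determine its largest value over all continuous maps $\mathbb R^d\to\mathbb R^m$ to within $13$. The upper bound comes from a coincidence theorem: every such map sends some $2m$ points into a subspace of codimension $2d-6$. The lower bound is attained by generic polynomial maps.
2. We show that the loss relative to $2m$ is of order $d$ as soon as $m\ge d(\log_2d+C)$. For $2d\le m\le d\log_2 d$ and $d$ a power of two, the optimum is only $2^{m/d}$, up to factors polynomial in $m/d$.
3. We construct scattering networks attaining the lower bound in the first item. We also show that a network with $Q$ nodes and standard pooling has uniform capacity at most $4Q$, and that networks of depth two attain this asymptotically.

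Section 2 states the main result. Sections 3 and 4 prove the upper and the lower bounds, respectively. Section 5 treats scattering networks, and Section 6 draws conclusions for their design. Notation is collected in Appendix A.

## 2 Uniform Separation Capacity

### 2.1 Basic definitions and main result

Let $\Phi\colon\mathbb R^d\to\mathbb R^m$, and let $F\subset\mathbb R^d$ consist of $N$ points. A dichotomy $y\in\{\pm1\}^F$ is *$\Phi$-separable* if some $w\in\mathbb R^m$ satisfies $y_f\langle\Phi(f),w\rangle>0$ for all $f\in F$. We write $P_\Phi(F)$ for the fraction of separable dichotomies. For $S\subseteq F$, put $\operatorname{rk}(S):=\dim\operatorname{span}\Phi(S)$.

By Cover's theory ([1], [2, Section 2.1]), $\operatorname{rk}(F)\le j$ implies

$$P_\Phi(F)\le P(N,j):=2^{1-N}\sum_{k=0}^{j-1}\binom{N-1}{k},$$

with equality if $\operatorname{rk}(S)=\min\{|S|,j\}$ for all $S\subseteq F$. Moreover, $P(N,j)\ge\frac12$ if and only if $N\le2j$.

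The separation capacity $\mathcal{SC}(\Phi)$ is the largest $N$ such that $P_\Phi(F)\ge\frac12$ for almost every $N$-tuple $F$. For real-analytic $\Phi$, it is given by ([12], [2, Section 2.2])

$$\mathcal{SC}(\Phi)=2\dim\operatorname{span}\Phi(\mathbb R^d).\tag{2.1}$$

**Definition 2.1.** The *uniform separation capacity* $\mathcal{UC}(\Phi)$ is the largest $N$ such that $P_\Phi(F)\ge\frac12$ for every set $F$ of $N$ distinct points. It is $0$ if there is no such $N$. We let $\mathcal U(d,m)$ be the maximum of $\mathcal{UC}(\Phi)$ over all continuous $\Phi\colon\mathbb R^d\to\mathbb R^m$.

Clearly $\mathcal{UC}(\Phi)\le\mathcal{SC}(\Phi)\le2m$. Since adding points to $F$ cannot increase $P_\Phi(F)$, we also have

$$\mathcal{UC}(\Phi)\le2j\quad\text{if some set of more than $2j$ points has rank at most $j$.}\tag{2.2}$$

The moment curve $t\mapsto(1,t,\dots,t^{m-1})$ shows that $\mathcal U(1,m)=2m$. Composing it with a measurable injection $\mathbb R^d\to\mathbb R$ gives a measurable map of uniform capacity $2m$ in every dimension. Any loss is therefore caused by continuity.

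**Theorem 2.2.** *There is an absolute constant $C$ such that the following statements hold for all $d\ge2$, with $r:=m/d$.*

*(i) If $2\le r\le\log_2d$, then $\mathcal U(d,m)\ge\lfloor r2^r/64\rfloor$. If, in addition, $d$ is a power of two, then $\mathcal U(d,m)\le12r^22^r$.*

*(ii) If $r\ge\log_2d+C$, then*
$$2m-65d\le\mathcal U(d,m)\le2m-2d+2.$$

*(iii) If $m\ge Cd^4$, then*
$$2m-4d-1\le\mathcal U(d,m)\le2m-4d+12.$$

*The lower bounds hold for almost every polynomial map of degree less than $2m$.*

Fix $\epsilon>0$ and let $d\to\infty$ through powers of two. Then $\mathcal U(d,m)/m$ tends to $0$ for $2d\le m\le(1-\epsilon)d\log_2d$, and to $2$ for $m\ge(1+\epsilon)d\log_2d$. For general $d$, restricting $\Phi$ to a subspace whose dimension is a power of two locates the transition within a factor of two.

Combining (iii) with (2.1) shows how far the formula of [2] is from holding for all datasets.

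**Corollary 2.3.** *If $d\ge2$ and $\Phi$ is real-analytic with $\mathcal{SC}(\Phi)\ge2Cd^4$, then $\mathcal{UC}(\Phi)\le\mathcal{SC}(\Phi)-4d+12$.*

### 2.2 A stable function-counting theorem

General position cannot hold for all datasets. The next lemma shows that it suffices for *most subsets* of each dataset to have the expected rank. Throughout, $\mathbf S$ denotes a uniformly random subset of $F$.

**Lemma 2.4.** *For $1\le j\le m$,*
$$P_\Phi(F)\ge P(N,j)-2\,\mathbb P\big(\operatorname{rk}(\mathbf S)<\min\{|\mathbf S|,j\}\big).$$

*Proof.* Winder's formula [13] states that the number of separable dichotomies is $\sum_{S\subseteq F}(-1)^{|S|-\operatorname{rk}(S)}$. (Both sides vanish if some $\Phi(f)=0$.) A generic linear map $\pi\colon\mathbb R^m\to\mathbb R^j$ changes the rank of every $S\subseteq F$ to $\min\{\operatorname{rk}(S),j\}$. Hence
$$P_\Phi(F)\ge P_{\pi\circ\Phi}(F)=\mathbb E\,(-1)^{|\mathbf S|-\min\{\operatorname{rk}(\mathbf S),j\}}.$$
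Applied to vectors in general position, the same formula gives $P(N,j)=\mathbb E\,(-1)^{|\mathbf S|-\min\{|\mathbf S|,j\}}$. The two signs agree outside the event in the statement. ∎

## 3 Topological Limits on the Uniform Separation Capacity

In this section, $\Phi\colon\mathbb R^d\to\mathbb R^m$ is an arbitrary continuous map.

### 3.1 Two consequences of classical results

*Proof of the upper bound in Theorem 2.2(i).* Let $\alpha(k)$ be the number of ones in the binary expansion of $k$. Chisholm [9] proved that, for $d$ a power of two, a $k$-regular map $\mathbb R^d\to\mathbb R^m$ requires $m\ge d(k-\alpha(k))+\alpha(k)$.

Take $k:=\lceil r+\log_2r+2\rceil\le3r$. Then $\alpha(k)\le\log_2(k+1)\le\log_2r+2$, so $k-\alpha(k)\ge r$ and Chisholm's inequality fails. Every open ball is homeomorphic to $\mathbb R^d$ and thus contains $k$ points with linearly dependent images. At least two dichotomies of these points are not separable: one that agrees with the signs of a dependence, and its negative.

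Choose such points in $2^{k-1}$ disjoint balls. Their union $F$ satisfies
$$P_\Phi(F)\le(1-2^{1-k})^{2^{k-1}}<\tfrac12,\qquad|F|=k2^{k-1}\le12r^22^r.\qquad∎$$

*Proof of the upper bound in Theorem 2.2(ii).* We use only $m\ge d$. We may assume that $\Phi\not\equiv0$ and, after permuting coordinates, that $\Phi_1$ has no zero on some closed ball. A continuous map from a closed $d$-ball to $\mathbb R^{d-1}$ has a fiber of topological dimension at least one [14, Theorem VI 7]. Applied to $(\Phi_2/\Phi_1,\dots,\Phi_d/\Phi_1)$, this gives an infinite set of rank at most $m-d+1$. Now use (2.2). ∎

### 3.2 A coincidence theorem

The last argument finds infinitely many points, although about $2m$ would suffice. For that many points, the codimension can be doubled.

**Theorem 3.1.** *Let $d\ge6$ and $m\ge Cd^4$. Then $\Phi$ maps some $2m$ distinct points into a linear subspace of codimension at least $2d-6$.*

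By (2.2), this gives the upper bound in Theorem 2.2(iii) for $d\ge6$. For $d\le5$, that bound follows from $2m-2d+2\le2m-4d+12$.

Euler classes on configuration spaces are a standard tool for finding coincidences; see [15, 16]. Here we let the subspace vary together with several clusters of points, each of a large prime size. We need two published results.

* **Cohen's theorem** (see [17, Theorem 6.1]). Let $p$ be an odd prime. Let $X$ be the space of $p$-tuples of distinct points in $\mathbb R^d$, on which $\mathbb Z/p$ acts by cyclic shifts. Then $H^i(B\mathbb Z/p;\mathbb F_p)\to H^i(X/(\mathbb Z/p);\mathbb F_p)$ is injective for $i\le(d-1)(p-1)$.
* **Ingham's theorem** [18]. The number of primes in $[w,w+w^{2/3}]$ is asymptotic to $w^{2/3}/\ln w$ as $w\to\infty$.

*Proof of Theorem 3.1.* Put $h:=\lfloor(d-1)/2\rfloor\ge2$ and $s:=2h-1$, so that $2s\ge2d-6$. Let $A$ be the number of $s\times s$ matrices with entries in $\{0,1\}$ and all row and column sums equal to $h-1$. A circulant matrix is an example, so $1\le A\le2^{s^2}$.

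*Step 1: choice of a prime.* We claim that there is a prime $p$ with
$$p>2s,\qquad p\nmid A,\qquad sp\ge2m,\qquad(h-1)p\le m-3s.\tag{3.1}$$
Set $w:=2m/s\ge2Cs^3$. The last two conditions say that $p$ lies in $[w,\,2(m-3s)/(s-1)]$. For large $C$, the length of this interval is
$$\frac{2m-6s^2}{s(s-1)}\ge\frac{w}{2s}\ge w^{2/3}.$$
By Ingham's theorem, the product of the primes in it is at least $\exp(w^{2/3}/2)>2^{s^2}$. One of these primes therefore does not divide $A$, and all of them exceed $2s$.

*Step 2: the equations.* Fix disjoint open balls $B_1,\dots,B_s\subset\mathbb R^d$. Let $X_b$ be the space of tuples $(f_{b,k})_{k\in\mathbb Z/p}$ of distinct points in $B_b$, and let $z_1,\dots,z_s$ range over the unit sphere of $\mathbb C^m$. With $\omega:=\exp(2\pi\sqrt{-1}/p)$, consider the equations
$$z_i^{\mathsf T}z_j=0\quad(i\le j),\qquad z_i^{\mathsf T}\overline{z_j}=0\quad(i<j),\tag{3.2}$$
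$$\sum_{k\in\mathbb Z/p}\omega^{ak}\,z_i^{\mathsf T}\Phi(f_{b,k})=0\qquad(1\le i,b\le s,\ a\in\mathbb Z/p).\tag{3.3}$$

Suppose they have a solution. By (3.2), the vectors $z_1,\dots,z_s,\overline{z_1},\dots,\overline{z_s}$ are orthonormal. The real and imaginary parts of the $z_i$ are thus $2s$ linearly independent real vectors. By (3.3) and Fourier inversion, they are orthogonal to all $sp\ge2m$ vectors $\Phi(f_{b,k})$. It therefore suffices to find a solution.

*Step 3: the Euler class.* The group $(S^1)^s\times(\mathbb Z/p)^s$ acts freely on the variables, with quotient
$$Y:=(\mathbb{CP}^{m-1})^s\times\prod_{b=1}^sX_b/(\mathbb Z/p).$$
Each left-hand side in (3.2) and (3.3) transforms by a character of this group. It is hence a continuous section of a complex line bundle over $Y$.

Let $y_i,x_b\in H^2(Y;\mathbb F_p)$ be the Euler classes belonging to the standard characters of the $i$th circle and the $b$th cyclic group. The three types of equations have Euler classes $y_i+y_j$, $y_i-y_j$, and $y_i+ax_b$. If there is no solution, the direct sum of the bundles has a nowhere vanishing section, and the product $E$ of these classes is zero. Since $\prod_{a\in\mathbb F_p}(y+ax)=y(y^{p-1}-x^{p-1})$, we have
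$$E=2^s(y_1\cdots y_s)^{s+1}\prod_{i<j}(y_i^2-y_j^2)\prod_{b=1}^s\prod_{i=1}^s\big(y_i^{p-1}-x_b^{p-1}\big).\tag{3.4}$$

*Step 4: the class is nonzero.* Consider the monomial
$$\mu:=\prod_{i=1}^sy_i^{\,s+1+2(s-i)+(h-1)(p-1)}\ \prod_{b=1}^sx_b^{\,h(p-1)}.$$
By (3.1), each $y_i$ has exponent at most $m-1$. By Cohen's theorem and $2h\le d-1$, we have $x_b^{h(p-1)}\ne0$. The Künneth theorem gives $\mu\ne0$. Distinct monomials lie in distinct Künneth summands, so it remains to compute the coefficient of $\mu$ in the polynomial (3.4).

All exponents in the double product are multiples of $p-1$, while those in $\prod_{i<j}(y_i^2-y_j^2)$ are at most $2s-2<p-1$. Hence only the term $\prod_iy_i^{2(s-i)}$ of the latter product contributes. In the double product, we must then select $y_i^{p-1}$ from exactly $h-1$ factors for each $i$, and from exactly $s-h=h-1$ factors for each $b$. There are $A$ such selections, all with sign $(-1)^{sh}$.

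The coefficient is thus $\pm2^sA$, which is nonzero in $\mathbb F_p$. Hence $E\ne0$, and a solution exists. ∎

## 4 Feature Extractors of High Uniform Separation Capacity

### 4.1 Maps with few short relations

A *relation* on $F$ is a vector $a\in\mathbb R^F$ with $\sum_fa_f\Phi(f)=0$. A relation involving $j$ points imposes $m$ equations and has $j-1$ free coefficients, while each point contributes $d$ degrees of freedom. This motivates the following substitute for general position.

**Definition 4.1.** Let $\Delta\in\mathbb N$. We call $\Phi\colon\mathbb R^d\to\mathbb R^m$ *$\Delta$-generic* if the following holds for every $F$ with $|F|\le2m$ and every $j\le m$. Whenever $a_1,\dots,a_\nu$ are linearly independent relations on $F$, each with at most $j$ nonzero entries,
$$\nu(m-j+1)\le\Delta\,\Big|\bigcup_{i=1}^\nu\operatorname{supp}(a_i)\Big|.\tag{4.1}$$

The next lemma is a dimension count of the kind used for $k$-regular maps and multisecant planes [11, 19].

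**Lemma 4.2.** *Let $\Phi_\theta(f)$ be smooth in $(\theta,f)\in\Theta\times\mathbb R^d$, where $\Theta$ is open in a Euclidean space, and let $\kappa\in\mathbb N_0$. Suppose that, for all $n\le2m$ and all distinct $f_1,\dots,f_n$, the differential of $\theta\mapsto(\Phi_\theta(f_k))_{k=1}^n$ has rank at least $(m-\kappa)n$ everywhere. Then $\Phi_\theta$ is $(d+\kappa)$-generic for almost every $\theta$.*

*Proof.* Fix $j\le m$ and $\nu\le n\le2m$ with $\nu(m-j+1)>(d+\kappa)n$. Fix also $\nu$ supports of size at most $j$ that cover $\{1,\dots,n\}$. There are finitely many such choices.

Let $Z$ consist of all tuples of distinct points $f_1,\dots,f_n$ and linearly independent vectors $a_1,\dots,a_\nu\in\mathbb R^n$ having these supports and first nonzero entry $1$. It is a manifold of dimension at most $dn+\nu(j-1)$. Define
$$G\colon\Theta\times Z\to\mathbb R^{m\nu},\qquad G:=\Big(\sum_ka_{i,k}\Phi_\theta(f_k)\Big)_{i=1}^\nu.$$

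The differential of $G$ in $\theta$ is the differential in the hypothesis followed by a linear surjection $\mathbb R^{mn}\to\mathbb R^{m\nu}$. Its rank is therefore at least $m\nu-\kappa n>\dim Z$. By the implicit function theorem, $G^{-1}(0)$ is covered by countably many manifolds of dimension less than $\dim\Theta$. Its projection to $\Theta$ is a null set. Every $\theta$ violating (4.1) with $\Delta=d+\kappa$ lies in one of these projections. ∎

Polynomials of degree less than $2m$ interpolate arbitrary data at $2m$ points. Hence almost every polynomial map of this degree is $d$-generic.

### 4.2 Circuits in a random subset

A *circuit* is a minimal set $K\subseteq F$ with $\operatorname{rk}(K)<|K|$. The relations supported in $K$ form a line, spanned by a vector with support $K$. Section 3 shows that small circuits cannot be avoided. We now show that a random half of the dataset is unlikely to contain one.

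The argument for (b) below is in the spirit of threshold results for erasure decoding [20], and (c) adapts the usual way of counting the circuits of a matroid [21].

**Lemma 4.3.** *Let $\Phi$ be $\Delta$-generic, let $|F|=N\le2m$ and $1\le j\le m$, and put $\gamma:=(m-j+1)/\Delta$.*

*(a) Every circuit of size at most $j$ has size at least $\gamma$.*

*(b) For real $k>0$, the probability that $\mathbf S$ contains a circuit with size in $[k,j]$ is at most $e(N/k)2^{-\gamma}$.*

*(c) There are at most $\sum_{i\le N/\gamma}\binom Ni$ circuits of size at most $j$.*

*Proof.* Part (a) is (4.1) with $\nu=1$.

Call a relation *short* if it has at most $j$ nonzero entries. For $S\subseteq F$, let $D(S)$ be the span of the short relations supported in $S$, let $\nu(S)$ be its dimension, and let $W(S)$ be the union of their supports. Applying (4.1) to a basis consisting of short relations gives
$$|W(S)|\ge\gamma\,\nu(S),\qquad\text{and in particular}\quad\nu(F)\le N/\gamma.\tag{4.2}$$

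For (b), we may assume $k\le N$ and $\gamma\ge1/\ln2$, since the claim is otherwise trivial. Let $\mathbf S_t$ contain each point of $F$ independently with probability $e^{-t}$, and put $u(t):=\mathbb E\,\nu(\mathbf S_t)$.

If $f\in W(S)$, then $D(S\setminus\{f\})$ lies in the proper subspace $\{a_f=0\}$ of $D(S)$. Differentiating the product measure therefore yields
$$-u'(t)=\mathbb E\sum_{f\in\mathbf S_t}\big(\nu(\mathbf S_t)-\nu(\mathbf S_t\setminus\{f\})\big)\ge\mathbb E\,|W(\mathbf S_t)|.\tag{4.3}$$
By (4.2), this gives $-u'\ge\gamma u$. With $t_0:=\ln2-1/\gamma\ge 0$, we obtain $u(t_0)\le e(N/\gamma)2^{-\gamma}$.

Let $q$ be the probability in (b). The event is increasing, and $\mathbf S$ has the law of $\mathbf S_{\ln2}$. So (4.3) also gives $-u'\ge kq$ on $[t_0,\ln2]$. Integration shows that $kq/\gamma\le u(t_0)$, which proves (b).

For (c), let $K$ be a circuit of size at most $j$. The elements of $D(F)$ that vanish outside $K$ form a line. This line is already cut out of $D(F)$ by the vanishing of some $\nu(F)-1$ coordinates, and these coordinates determine $K$. There are thus at most $\binom N{\nu(F)-1}$ such circuits. Now use (4.2). ∎

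### 4.3 Lower bounds

Taking $\Delta=d$ in the following theorem completes the proof of Theorem 2.2.

**Theorem 4.4.** *Let $\Phi\colon\mathbb R^d\to\mathbb R^m$ be $\Delta$-generic, and put $r:=m/\Delta$.*

*(i) If $2\le r\le\log_2\Delta$, then $\mathcal{UC}(\Phi)\ge\lfloor r2^r/64\rfloor$.*

*(ii) If $t:=r-\log_2\Delta\ge C$, then $\mathcal{UC}(\Phi)\ge2m-65\Delta$. Moreover, every set $F$ of $N\le2m$ points satisfies*
$$P_\Phi(F)\ge P(N,m-32\Delta)-O(2^{-t/11}).\tag{4.4}$$

*(iii) If $m\ge C\Delta^4$, then $\mathcal{UC}(\Phi)\ge2m-4\Delta-1$.*

*Proof.* We use the following estimate, proved in Appendix B:
$$P(2j-a,j)\ge\frac12+\frac1{11}\min\Big\{1,\frac a{\sqrt m}\Big\},\qquad1\le a\le j\le m.\tag{4.5}$$
Note also that the event in Lemma 2.4 forces $\mathbf S$ to contain a circuit of size at most $j$.

Let $r\ge2$ and $|F|=N\le2m$. Apply Lemma 4.3(a) and (b) with $j=\Delta$ and $k=\gamma\ge r-1\ge r/2$. Then apply (b) with $j=\lfloor m/2\rfloor$ and $k=\Delta$, for which $\gamma\ge r/2$. Together these give
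$$\mathbb P\big(\mathbf S\text{ contains a circuit of size}\le m/2\big)\le\frac{4eN}{r}2^{-r}+\frac{eN}{\Delta}2^{-r/2}.\tag{4.6}$$

(i) Take $N=\lfloor r2^r/64\rfloor\le m/64$ and $j=\lfloor m/2\rfloor$. We may assume $N\ge1$. Then $P(N,j)=1$, and the right-hand side of (4.6) is at most $e/16+er2^{-r/2}/64<1/4$. Lemma 2.4 gives $P_\Phi(F)\ge\frac12$.

(ii) Take $j=m-32\Delta$, so that $\gamma>32$. By Lemma 4.3(c), there are at most $(32e)^{N/32}\le2^{0.403m}$ circuits of size at most $j$. Each one of size greater than $m/2$ lies in $\mathbf S$ with probability at most $2^{-m/2}$. With (4.6), the probability in Lemma 2.4 is at most
$$8e\,2^{-t}+2er\,2^{-r/2}+2^{-m/11}=O(2^{-t/11}),$$
since $m\ge r\ge t$. This proves (4.4).

Now let $N=2j-\Delta$. As $r\le\Delta(1+t)$, we have $\Delta/\sqrt m\ge(1+t)^{-1/2}$. By (4.5), $P(N,j)$ exceeds $\frac12$ by at least $(1+t)^{-1/2}/11$. For large $C$, this dominates the error in (4.4).

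(iii) Take $j=m-2\Delta$ and $N=2j-1$, and put $\ell:=\lceil2\Delta\log_2m\rceil$. For large $C$, we have $N\ge m$ and $\ell<m$.

Order $F$ uniformly at random, and realize $\mathbf S$ as an initial segment of independent binomial length. Let $\mathbf J$ consist of the first $j$ points. On the event in Lemma 2.4, the set $\mathbf S\cap\mathbf J$ contains a circuit. So either $\mathbf S$ contains a circuit of size at most $m-\ell$, or $\mathbf J$ contains a larger one.

By Lemma 4.3(b), applied with $k=1$ and with $m-\ell$ in place of $j$, the first event has probability at most $eN2^{-\ell/\Delta}\le2e/m$.

For the second event, apply Lemma 4.3(c) with $j=m-2\Delta$. Here $\gamma=2+1/\Delta$, so
$$\frac N\gamma=\frac N2-\frac N{4\Delta+2}.$$
By Hoeffding's inequality, there are at most $2^N\exp(-m/(18\Delta^2))$ circuits of size at most $j$. Each one of size greater than $m-\ell$ lies in at most $N^\ell$ subsets of size $j$, and $\binom Nj\ge2^N/(N+1)$. The second event thus has probability at most
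$$(2m)^{\ell+1}\exp\big(-m/(18\Delta^2)\big).$$
The logarithm of the first factor is $O(\Delta\log^2m)$, while $m/\Delta^2\ge\Delta m^{1/4}$. For large $C$, the product is at most $1/m$.

Lemma 2.4 and (4.5) now give
$$P_\Phi(F)\ge\frac12+\frac1{11\sqrt m}-\frac{4e+2}{m}\ge\frac12.\qquad∎$$

**Remark 4.5.** By (4.4), Cover's threshold effect also holds uniformly. If $t\to\infty$ and $\epsilon>0$ is fixed, all but a vanishing fraction of the dichotomies of every set of at most $(2-\epsilon)m$ points are separable.

## 5 Uniform Separation Capacity of Scattering Networks

We use the model of [2, Section 3]. Signals lie in $\mathbb C^M\simeq\mathbb R^{2M}$, so $d=2M$. Layer $n$ has a finite set of filters $g_\lambda$, a pointwise nonlinearity $\rho_n\colon\mathbb C\to\mathbb C$, and a pooling operator $P_n$. The root of the network carries the input $f$. A node at depth $n-1$ carrying the signal $u$ outputs $u*\chi_n$ and passes $P_n(\rho_n(u*g_\lambda))$ to its children. The feature vector consists of the real and imaginary parts of all outputs.

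The filters of each layer, including $\chi_n$, must generate a frame. In our constructions this is automatic, since each layer has a filter that is invertible under convolution.

### 5.1 The role of the number of nodes

Call a node an *output node* if its filter $\chi_n$ is nonzero. Each output node can contribute up to $4M$ to $\mathcal{SC}$. Its contribution to $\mathcal{UC}$ is much smaller, because of the signals fixed by translation. Fixed subspaces play a related role in the classification of group orbits [22].

**Proposition 5.1.** *Suppose that each pooling operator maps constant signals to constant signals, as the identity, subsampling, and average pooling do. A scattering network with $Q$ output nodes then satisfies $\mathcal{UC}(\Phi)\le4Q$.*

*Proof.* On constant inputs, every output is a constant signal. These infinitely many inputs thus have real rank at most $2Q$. Apply (2.2). ∎

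This bound is asymptotically attained at depth two.

**Theorem 5.2.** *For every $M$ and all sufficiently large $L$, there is a real-analytic scattering network of depth two, without pooling and with $L+2$ nodes, such that*
$$\mathcal{SC}(\Phi)\ge4ML,\qquad4L-O(M\sqrt L)\le\mathcal{UC}(\Phi)\le4L+8.$$

*Proof.* All output filters equal the unit impulse $\delta$. The first layer has the single filter $\delta$ and the injective nonlinearity
$$\rho_1(z):=1+\frac z{4L\sqrt{1+|z|^2}}.\tag{5.1}$$
The second layer has filters $g_1,\dots,g_L$ with $\|g_\lambda-\lambda\delta\|_1<1/10$. Its nonlinearity $\rho_2$ is a complex polynomial of degree less than $4M^2L^2$. All entries of $\rho_1(f)*g_\lambda$ lie within distance $3/8$ of $\lambda$, so different filters produce values in disjoint discs.

*Choice of the filters.* Put $\xi_\lambda(u):=(u*g_\lambda)_0$. We choose the filters so that, on every finite set $V\subset\mathbb C^M$, at most $M|V|$ of the functionals $\xi_\lambda$ fail to be injective.

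Almost every choice has this property. Indeed, consider $v$ distinct variable points and prescribe one colliding pair for each of $k>Mv$ filters. The resulting $k$ complex equations have independent differentials in the filters. Their solution set therefore has complex dimension $ML+Mv-k<ML$, and it projects to a null set of filters.

*Counting collisions.* We claim that every $n$-point set $V\subset\mathbb C^M$ satisfies
$$\sum_{\lambda=1}^L\big(n-|\xi_\lambda(V)|\big)\le4Mn^{3/2}.\tag{5.2}$$
For each $\lambda$, choose $\mu_\lambda\ge(n-|\xi_\lambda(V)|)/2$ disjoint pairs that collide under $\xi_\lambda$. Keep each point of $V$ independently with probability $n^{-1/2}$. Then $\xi_\lambda$ fails to be injective on the retained set with probability at least $1-(1-1/n)^{\mu_\lambda}\ge\mu_\lambda/(2n)$. Taking expectations in the property of the filters gives $\sum_\lambda\mu_\lambda/(2n)\le M\sqrt n$, which proves (5.2).

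*Uniform capacity.* Consider the $m=2L$ real features
$$\Psi(f):=\big(\rho_2(\xi_\lambda(\rho_1(f)))\big)_{\lambda=1}^L,$$
with the coefficients of $\rho_2$ as parameters. At $n\le4L$ distinct inputs, (5.2) shows that $\rho_2$ is evaluated at no fewer than $Ln-4Mn^{3/2}$ distinct points. By interpolation, Lemma 4.2 applies with $\kappa=\lceil16M\sqrt L\rceil$.

For almost every $\rho_2$, the map $\Psi$ is therefore $\Delta$-generic with $\Delta\le19M\sqrt L$. For large $L$, Theorem 4.4(ii) gives $\mathcal{UC}(\Phi)\ge\mathcal{UC}(\Psi)\ge4L-65\Delta$. The upper bound is Proposition 5.1.

*Separation capacity.* The $ML$ functions $f\mapsto(\rho_1(f)*g_\lambda)_k$ are distinct, nonconstant, and real-analytic. We can thus choose $2ML$ inputs at which all their $2M^2L^2$ values are distinct. By interpolation, the determinant of the $2ML$ real second-layer features at these inputs is a nonzero real polynomial in the coefficients of $\rho_2$. So (2.1) gives $\mathcal{SC}(\Phi)\ge4ML$ for almost every $\rho_2$. ∎

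### 5.2 Networks attaining the topological limit

Additional layers remove the collisions responsible for the term $M\sqrt L$.

**Theorem 5.3.** *Let $2L\ge C(2M)^4$. There is a scattering network with real-analytic Lipschitz nonlinearities and $L$ output nodes such that*
$$\mathcal{SC}(\Phi)=4L,\qquad\mathcal{UC}(\Phi)\ge4L-8M-1.$$

By Corollary 2.3, no real-analytic feature extractor on $\mathbb C^M$ with the same separation capacity has uniform capacity above $4L-8M+12$.

*Proof.* The first layer has the filter $\delta$ and the nonlinearity (5.1). The second has the filters $\lambda\delta$, $1\le\lambda\le L$, and the identity in place of a nonlinearity. Its nodes carry $\lambda\rho_1(f)$, and the map $(f,\lambda)\mapsto\lambda\rho_1(f)$ is injective.

*The remaining layers.* Put $R:=4ML^2$, and append $MR^2$ layers with one filter each. The vectors
$$h_n:=\big((n+1)^k\big)_{k=0}^{M-1},\qquad1\le n\le MR^2,$$
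have no zero Fourier coefficient. We can therefore choose the filters $g_n$ of the appended layers so that $g_1*\dots*g_n=h_n$.

The $n$th appended layer has the nonlinearity $z\mapsto z+\sigma_n(z)$. Here $\sigma_n(z):=q_n(z)e^{-|z|^2}$, and $q_n$ is a complex polynomial of degree less than $R$. Let $\theta$ collect the coefficients of all $q_n$. Let $H_\theta\colon\mathbb C^M\to\mathbb C^M$ be the composition of the appended layers, and let $z_n(x)$ be the signal entering its $n$th nonlinearity on input $x$.

Only the last layer has pooling, namely subsampling by the factor $0$ [2, Section 4.2], which replaces $u$ by the constant signal $u_0$. The output filter is $\delta$ at the $L$ leaves and $0$ elsewhere. Apart from zero entries, the feature vector consists of $M$ copies of
$$\Psi_\theta(f):=\big(H_\theta(\lambda\rho_1(f))_0\big)_{\lambda=1}^L\in\mathbb C^L.$$

*Choice of the parameter set.* Any $M$ of the functionals $v\mapsto(v*h_n)_0$ are linearly independent, by Vandermonde's determinant. By compactness of the unit sphere, there is an $\eta>0$ such that every $v$ satisfies $|(v*h_n)_0|\ge\eta\|v\|$ for all but at most $M-1$ indices $n$.

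By induction on $n$, the Lipschitz constant of $x\mapsto z_n(x)-x*h_n$ tends to $0$ as $\theta\to0$. Let $\Theta$ be an open ball around $0$ on which these constants are below $\eta$ and those of the $\sigma_n$ are below $1$. For $\theta\in\Theta$ and $x\ne x'$, we then have $z_n(x)_0\ne z_n(x')_0$ for all but at most $M-1$ indices $n$.

*The evaluation map is a submersion.* Let $X\subset\mathbb C^M$ be closed under cyclic translations, with $|X|\le R$. We show that $\theta\mapsto(H_\theta(x)_0)_{x\in X}$ has surjective differential at every $\theta\in\Theta$.

Let $\mathcal E$ be the real vector space of translation-equivariant maps $X\to\mathbb C^M$. Taking zeroth entries identifies $\mathcal E$ with $\mathbb C^X$. As $X$ contains fewer than $R^2$ pairs, there is an $n$ for which the numbers $z_n(x)_0$, $x\in X$, are distinct. By interpolation, varying $q_n$ perturbs the output of this layer on $X$ by an arbitrary element of $\mathcal E$.

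The later layers of $H_\theta$ commute with translations and have invertible differentials. These differentials induce an injective linear map $\mathcal E\to\mathcal E$, which is then also surjective. This proves the claim.

*Conclusion.* Given at most $4L$ distinct inputs $f$, let $X$ consist of all translates of the signals $\lambda\rho_1(f)$. The claim shows that Lemma 4.2 applies to $\Psi_\theta$ with $m=2L$ and $\kappa=0$. Theorem 4.4(iii), with $\Delta=2M$, gives the bound on $\mathcal{UC}$ for almost every $\theta$.

Preimages of null sets under submersions are null. Hence $2L$ fixed distinct inputs have linearly independent images over $\mathbb R$ for almost every $\theta$, and (2.1) gives $\mathcal{SC}(\Phi)=4L$. ∎

## 6 Insights for Scattering Network Design

When a network has to perform on every dataset, our results suggest the following.

(a) **Count nodes.** The principle of filling out the codomain [2] can raise $\mathcal{SC}$ to about $4M$ per node. With standard pooling, the uniform capacity is at most $4$ per node, and Theorem 5.2 shows that both rates can be reached at once.

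(b) **Provide enough features.** Of the order of $M\log M$ real features are needed before the uniform capacity becomes proportional to their number, whatever the continuous architecture.

(c) **Avoid homogeneity.** A modulus network with linear pooling maps each ray to a ray. By (2.2), its uniform capacity is at most $2$, even if the zero signal is excluded.

Some questions remain open. The bounds in Theorem 2.2(iii) differ by $13$, and the transition at $d\log_2d$ is located sharply only when $d$ is a power of two. Our networks also use generic nonlinearities and come with no bound on the margin. It would be of interest to reach the same uniform capacity with one fixed activation function.

## Appendix A. Notation

The letter $C$ denotes a sufficiently large absolute constant, and the constants implied by $O(\cdot)$ are absolute. "Almost every" refers to Lebesgue measure. We write $\mathbb F_p$ for the field with $p$ elements and $B\mathbb Z/p$ for the classifying space of the cyclic group of order $p$. Signals in $\mathbb C^M$ are indexed by $\mathbb Z/M\mathbb Z$, the symbol $*$ denotes cyclic convolution, and $\delta=(1,0,\dots,0)$. Nonlinearities act entrywise.

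## Appendix B. Proof of (4.5)

Let $B$ be binomial with parameters $n:=2j-a-1$ and $\frac12$. By symmetry,
$$P(2j-a,j)=\mathbb P(B\le j-1)=\mathbb P(B\ge j-a).$$
Adding the two probabilities gives
$$2P(2j-a,j)=1+\mathbb P(j-a\le B\le j-1).$$
The last event consists of the $a$ most likely values of $B$. By Chebyshev's inequality, some set of at most $2\sqrt n+1\le4\sqrt m$ values has probability at least $3/4$. The event therefore has probability at least $\frac3{16}\min\{1,a/\sqrt m\}$. Since $3/32>1/11$, the estimate follows. ∎
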